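\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The computational gap between RIP-NSP and the restricted isometry property under the Exponential Time Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Following Cahill, Chen and Wang, a matrix is RIP-NSP if its null space is that of a matrix with the restricted isometry property (RIP). Assuming the Exponential Time Hypothesis, we show that no polynomial time algorithm recognizes this property, even when the input comes with a certificate of the null space property (NSP). Nor can one find an RIP matrix with a given null space when such a matrix is promised to exist. Both statements survive a loss of a factor $N^{1/(\log\log N)^C}$ in the order and in the restricted condition number, where $N$ is the number of columns. The main step is an almost polynomial inapproximability bound for the $2\to4$ norm. Under the same hypothesis we find the sharp exponent for a weaker promise. Orthonormalizing the rows of an NSP matrix with constant at most $1/3$ gives restricted condition number at most $N$, while $N^{1-\varepsilon}$ cannot be reached efficiently even when $N^{\varepsilon}$ is attainable.
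\end{abstract}

\section{Introduction}

In compressed sensing one observes $y=\Phi x+e$, with $\Phi\in\R^{M\times N}$ and $\|e\|_2\le\epsilon$, and estimates $x$ by Basis Pursuit, that is, by a vector $\hat x$ of least $\ell_1$ norm subject to $\|\Phi\hat x-y\|_2\le\epsilon$. If $\Phi$ has restricted isometry constant $\delta_{2s}<1/\sqrt2$, then \cite{CZ14}
\begin{equation}\label{equ:stable}
\|\hat x-x\|_2\le D_1\epsilon+D_2\frac{\sigma_s(x)}{\sqrt s},
\end{equation}
where $\sigma_s(x)$ is the $\ell_1$ distance from $x$ to the $s$-sparse vectors.

Row operations can destroy RIP without losing any information. Cahill, Chen and Wang \cite{CCW} therefore introduced the property \emph{RIP-NSP}, which asks only that some matrix with the null space of $\Phi$ have RIP. They proved that it gives a version of \eqref{equ:stable}, and that it is strictly stronger than NSP. They left open how to recognize it from the null space, and how to build an RIP matrix from a suitable null space. We study the algorithmic form of these two questions.
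\begin{enumerate}
\item[(A)] Knowing that $\Phi$ has NSP, can one tell whether it has RIP-NSP?
\item[(B)] Knowing that $\Phi$ has RIP-NSP, can one find an RIP matrix with the same null space?
\end{enumerate}
Question (B) is the problem of preconditioning a sensing matrix. It arises whenever one wants to use a recovery algorithm whose analysis needs RIP.

We allow very rough answers. Write $A\sim\Phi$ if $\ker A=\ker\Phi$, and put
\[
\kappa_k(A)=\frac{\max\|Ax\|_2^2}{\min\|Ax\|_2^2},\qquad
\kappa_k^*(\Phi)=\inf_{A\sim\Phi}\kappa_k(A),
\]
where $x$ runs over the $k$-sparse unit vectors. We call $\kappa_k$ the \emph{restricted condition number}. After rescaling, RIP-NSP with $\delta_{2s}<1/\sqrt2$ says exactly that $\kappa^*_{2s}(\Phi)<3+2\sqrt2$.

Verifying NSP is itself hard \cite{TP14}. To keep that difficulty out of the problem, we hand the algorithm a proof of NSP.

\begin{definition}\label{def:cert}
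An \emph{$(s,G)$-certificate} for $\Phi$ is a symmetric matrix $Z$ such that
\[
\Phi^T\Phi\succeq I+Z,\qquad \max_{i,j}|Z_{ij}|\le \frac1{sG}.
\]
\end{definition}

A certificate can be checked in polynomial time. For $G\ge16$ it implies NSP of order $s$ with constant $2/\sqrt G$, and it implies \eqref{equ:stable} with absolute constants; see Section \ref{sec:background}.

Our lower bounds assume the Exponential Time Hypothesis (ETH). All inputs and outputs are rational. In the next two theorems
\[
G=G(N)=N^{1/(\log\log N)^C},
\]
where $C$ is a sufficiently large absolute constant.

\begin{theorem}\label{thm:decide}
Assume ETH. No polynomial time algorithm, given an $M\times N$ matrix $\Phi$ with $M\le N/2$, an integer $s\ge G$ and an $(s,G)$-certificate, distinguishes the cases
\[
\delta_{2s}(\Phi)\le 1/G\qquad\text{and}\qquad
\kappa^*_{\lfloor s/G\rfloor}(\Phi)\ge G.
\]
\end{theorem}

Thus, under ETH, no efficiently testable condition lies between RIP and RIP-NSP, even among matrices for which \eqref{equ:stable} has been certified.

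This does not yet answer (B). A preconditioning algorithm need not know that it has succeeded, just as a random matrix has RIP without anyone verifying it. Our second result excludes such algorithms too.

\begin{theorem}\label{thm:find}
Assume ETH. Consider inputs as in Theorem \ref{thm:decide}, with the promise that $\Phi$ has RIP-NSP with $\delta_{2s}\le1/G$. No polynomial time algorithm always outputs a matrix $A\sim\Phi$ with $\kappa_{\lfloor s/G\rfloor}(A)<G$.
\end{theorem}

The matrices in these two proofs have more than $s^2$ rows. Remark \ref{rem:rows} gives a version of Theorem \ref{thm:find} with $O(s\log N)$ rows. That version assumes randomized ETH, has a fixed RIP constant in the promise, and supplies no certificate.

One preconditioner is always available, namely orthonormalizing the rows. Our third result says that if the promise is relaxed, no efficient method improves on its exponent.

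\begin{theorem}\label{thm:sharp}
Fix $0<\gamma\le1/3$ and $0<\varepsilon<1/2$.
\begin{enumerate}
\item[(a)] If $\Phi$ has $(s,\gamma)$-NSP, the orthogonal projection $P$ onto its row space satisfies $P\sim\Phi$ and $\kappa_{2s}(P)\le N$.
\item[(b)] Assume ETH. No polynomial time algorithm, given $s$ and a matrix $\Phi$ with $(s,\gamma)$-NSP and $\kappa_{2s}^*(\Phi)<N^\varepsilon$, always outputs a matrix $A\sim\Phi$ with $\kappa_{2s}(A)\le N^{1-\varepsilon}$.
\end{enumerate}
\end{theorem}

The promise in (b) is weaker than RIP-NSP with $\delta_{2s}<1/\sqrt2$, and the matrices in its proof have rank at least $2N/3$. We do not know whether the exponent $1-\varepsilon$ persists under the promise of Theorem \ref{thm:find}, or whether $\mathrm P\ne\mathrm{NP}$ would suffice in place of ETH.

Section \ref{sec:background} collects definitions and earlier work. Section \ref{sec:proofs} contains the proofs.

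\section{RIP, NSP, and complexity}\label{sec:background}

We write $[r]=\{1,\dots,r\}$, $\|\cdot\|_F$ for the Frobenius norm, and $\|F\|_{2\to4}=\max_{\|x\|_2=1}\|Fx\|_4$. The constant $\delta_k(A)$ is the maximum of $\bigl|\|Ax\|_2^2-1\bigr|$ over $k$-sparse unit vectors. A matrix has $(s,\gamma)$-NSP if $\|v_T\|_1\le\gamma\|v_{T^c}\|_1$ for all null vectors $v$ and all $|T|\le s$.

An $(s,G)$-certificate gives $\|v\|_2\le\|\Phi v\|_2+\|v\|_1/\sqrt{sG}$ for every $v$. If $G\ge16$ and $|T|\le s$, it follows that
\[
\|v_T\|_2\le\frac{2}{\sqrt G}\frac{\|v_{T^c}\|_1}{\sqrt s}+2\|\Phi v\|_2 .
\]
This is the robust null space property, which implies \eqref{equ:stable} by \cite[Theorem 4.22]{FR13}.

We will also use the following observation. If $A$ consists of some of the rows of $\Phi$, then $\left[\begin{smallmatrix}A\\ t\Phi\end{smallmatrix}\right]\sim\Phi$ for all $t>0$. Letting $t\to0$, we see that
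\begin{equation}\label{equ:subrows}
\kappa_k^*(\Phi)\le\kappa_k(A),\quad\text{and $\Phi$ has RIP-NSP with any constant above }\delta_k(A).
\end{equation}

Computing RIP constants is NP-hard \cite{BDMS13,TP14}. Weed \cite{W18} proved NP-hardness with some constant gap in both the order and the constant. Natarajan and Wu \cite{NW14} obtained arbitrary constant gaps from the Small Set Expansion Hypothesis. There are also results based on average case assumptions \cite{KZ14,WBP16}. All of these concern the given matrix, without row operations, and none concerns the search problem (B). On the algorithmic side, preconditioners that lower the coherence are studied in \cite{STJS}. Bhattiprolu \cite{B26} treats the hardness of the $\ell_1/\ell_2$ distortion of a subspace; in Theorems \ref{thm:decide} and \ref{thm:find} a bound on this distortion is part of the input.

Our starting point is the $2\to4$ norm. Barak et al.\ \cite{BBHKSZ} showed, using the product test of \cite{HM13}, that under ETH it cannot be approximated in polynomial time within $\exp((\log n)^{a})$ for any $a<1/2$, where $n$ is the size of the matrix. Corollary \ref{cor:24} raises this factor to $n^{1/(\log\log n)^C}$. Like theirs, our proof detects product tensors through fourth moments. It replaces tensor powers of the whole instance by an adaptive form of the usual induction for norms of tensor products \cite{Be75}.

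By the sparsification lemma \cite{IPZ01}, ETH implies that satisfiability of 3CNF formulas with $m$ clauses cannot be decided in deterministic time $2^{o(m)}$. This is the only consequence of ETH that we use. Below, $m$ is always sufficiently large.

\begin{theorem}[Dinur \cite{Di07}]\label{thm:pcp}
There are constants $C_0,\eta>0$ and a polynomial time map from 3CNF formulas with at most $m$ clauses to 3CNF formulas with at most $m\log^{C_0}m$ clauses, in which each variable occurs $O(1)$ times, with the following properties. Satisfiable formulas have satisfiable images. For an unsatisfiable formula, every assignment violates at least a fraction $2\eta$ of the clauses of the image.
\end{theorem}

Theorem \ref{thm:sharp} needs two more results. The density of a set of $d$ vertices in a graph is the number of edges inside it divided by $\binom d2$.

\begin{theorem}[Manurangsi \cite{Ma17}]\label{thm:dks}
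Fix $\eta'>0$. Given a 3CNF formula with $n$ variables, each occurring at least once and $O(1)$ times, put $\ell=\lfloor n^{0.9}\rfloor$ and $d=\binom n\ell$. One can construct a graph on $\nu=2^\ell d$ vertices, in time polynomial in $\nu$, as follows. If the formula is satisfiable, the graph has a $d$-clique. If every assignment violates a fraction $\eta'$ of the clauses, every set of $d$ vertices has density at most $2^{-\Omega(\ell^4/n^3)}$.
\end{theorem}

\begin{theorem}[Berinde et al.\ \cite{BGIKS}, with the expanders of \cite{CRVW}]\label{thm:exp}
There is $L=2^{O((\log\log\nu)^3)}$ such that for each $t\le\nu$ one can construct, in time polynomial in $\nu$, a $0/1$ matrix $\Gamma$ with $\nu$ columns and at most $tL$ rows that satisfies $\|\Gamma z\|_1\ge\|z\|_1$ for all $t$-sparse $z$.
\end{theorem}

Finally, we recall a standard family of mutually unbiased bases. Let $q$ be a power of $2$. For $a\in\F_q$, let $H_a$ be the $q^2\times q^2$ matrix with entries
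\begin{equation}\label{equ:mub}
H_a\bigl((u,v),(u',v')\bigr)=q^{-1}(-1)^{\mathrm{Tr}(auv+uu'+vv')},
\end{equation}
where $\mathrm{Tr}:\F_q\to\F_2$ is the field trace. Each $H_a$ is orthogonal. For $a\ne a'$ every entry of $H_a^TH_{a'}$ is $\pm1/q$, because the sum over $u$ vanishes for all but one $v$.

\section{Proofs}\label{sec:proofs}

\subsection{A matrix whose sparse norm encodes satisfiability}

Let $\varphi$ be a 3CNF formula with at most $m$ clauses. Put
\[
\ell=\lceil\log^{C_0+2}m\rceil,\qquad r=\lceil m/\log^2m\rceil,\qquad
b=5\ell+1,\qquad\beta=3-2/b,
\]
so that $b^{O(r)}=2^{o(m)}$. Apply Theorem \ref{thm:pcp}, and repeat the resulting list of clauses cyclically until it has length $\ell r$. If $\varphi$ is unsatisfiable, every assignment violates at least $\eta\ell r$ clauses of this list. We may assume that each clause has three literals, possibly repeated. Split the list into $r$ blocks of $\ell$ clauses.

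Each block gets a copy of $\R^b$. It has one coordinate labelled $0$ and five coordinates for each clause, of which three stand for the literals and two are slack. We introduce the following \emph{constraint vectors}.
\begin{itemize}
\item For a clause with coordinates $i_1,\dots,i_5$, take $e_{i_1}+\dots+e_{i_5}-e_0$ in the space of its block.
\item Suppose two literal coordinates $i,i'$ involve the same variable. Let $\tau=1$ if the literals agree and $\tau=-1$ otherwise. Take $e_i-\tau e_{i'}$ if they lie in one block. If not, take $e_i\otimes e_0-\tau e_0\otimes e_{i'}$ in the tensor product of the two spaces.
\end{itemize}
Let $I\subset[r]$, and encode ``true'' by $1$. The clauses in the blocks of $I$ are simultaneously satisfiable exactly when there are $z_j\in\{\pm1\}^b$, $j\in I$, with $z_j(0)=1$, such that every constraint vector within $I$ is orthogonal to the corresponding $z_j$ or $z_j\otimes z_{j'}$.

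Let $W_I\subset(\R^b)^{\otimes I}$ be the subspace of tensors whose contraction with each constraint vector within $I$ is zero. Let $\Omega\subset\{\pm1\}^b$ be a multiset on which the coordinates are $4$-wise independent uniform signs. The usual construction from cubic polynomials over a binary field has $b^4\le|\Omega|\le(2b)^4$. With $\xi_j$ independent and uniform on $\Omega$, define
\[
\mu(I)=\max_{x\in W_I,\ \|x\|_2\le1}\E\Bigl\langle x,\bigotimes_{j\in I}\xi_j\Bigr\rangle^4,
\qquad \mu(\emptyset)=1.
\]

\begin{proposition}\label{pro:moment}
If $\varphi$ is satisfiable, then $\mu([r])=\beta^r$. Otherwise $\mu([r])\le\beta^re^{-\chi}$, where $\chi=\eta r/(600b^2)$.
\end{proposition}

The idea is to integrate out one block at a time. Each block contributes a factor of at most $\beta$. As long as the remaining clauses are unsatisfiable, some block contributes noticeably less, and we are free to take that block next.

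\begin{proof}
\textbf{Step 1: Removing one block.}
Let $x\in W_I$ be a unit tensor and $j\in I$. Flatten $x$ into a matrix $X_j$ with rows indexed by factor $j$, and let $\rho_j=X_jX_j^T$. This matrix is positive semidefinite with trace $1$. Contracting factor $j$ of $x$ with $\xi$ gives an element of $W_{I\setminus\{j\}}$ of squared norm $\xi^T\rho_j\xi$. By $4$-wise independence,
\[
\E(\xi^T\rho_j\xi)^2=1+2\sum_{i\ne i'}\rho_j(i,i')^2=\beta-2\Delta_j,
\]
where
\[
\Delta_j=\bigl(1-\|\rho_j\|_F^2\bigr)+\sum_i\bigl(\rho_j(i,i)-1/b\bigr)^2 .
\]
Both terms of $\Delta_j$ are nonnegative. Conditioning on $\xi_j$ gives
\begin{equation}\label{equ:step}
\E\Bigl\langle x,\bigotimes_{i\in I}\xi_i\Bigr\rangle^4\le(\beta-2\Delta_j)\,\mu(I\setminus\{j\}).
\end{equation}
In particular $\mu(I)\le\beta^{|I|}$. If $\varphi$ is satisfiable, the tensor $\bigotimes_j(z_j/\sqrt b)$ lies in $W_{[r]}$ and attains $\beta^r$.

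\medskip\noindent\textbf{Step 2: Rounding.}
Put $\zeta=(20b)^{-2}$. We claim that if $\Delta_j\le\zeta$ for all $j\in I$, then the clauses in the blocks of $I$ are satisfiable.

The top eigenvalue of $\rho_j$ is at least $\|\rho_j\|_F^2\ge1-\zeta$. If $u_j$ is a corresponding unit eigenvector, then $\|\rho_j-u_ju_j^T\|_{op}\le\zeta$. Hence
\[
|b\,u_j(i)^2-1|\le b(\zeta+\sqrt\zeta)\le1/10\quad\text{for all }i.
\]
Choose the sign of $u_j$ so that $u_j(0)>0$, and let $z_j$ be its vector of signs. Then $\|\sqrt b\,u_j-z_j\|_\infty\le1/10$.

Let $P_j$ project factor $j$ onto $u_j$. These projections commute, and $\|x-P_jx\|_2^2\le\zeta$. Consider a constraint vector $c$ on two blocks $j,j'$. We have $P_jP_{j'}x=u_j\otimes u_{j'}\otimes y$, with $\|x-P_jP_{j'}x\|_2^2\le2\zeta$ and $\|y\|_2^2\ge1-2\zeta$. Since the contraction of $x$ with $c$ vanishes and $\|c\|_2=\sqrt2$,
\[
|\langle c,u_j\otimes u_{j'}\rangle|\le\sqrt2\sqrt{\frac{2\zeta}{1-2\zeta}}\le3\sqrt\zeta .
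\]
As $\|c\|_1=2$, this gives $|\langle c,z_j\otimes z_{j'}\rangle|\le3b\sqrt\zeta+2(0.21)<1$.

A constraint vector $c$ on a single block has $\|c\|_2\le\sqrt6$ and $\|c\|_1\le6$. The same argument gives $|\langle c,u_j\rangle|\le\sqrt{6\zeta/(1-\zeta)}\le3\sqrt\zeta$, and so $|\langle c,z_j\rangle|\le0.15+0.6<1$. The inner products with the sign vectors are integers, so they all vanish. This proves the claim.

\medskip\noindent\textbf{Step 3: Iteration.}
Let $\varphi$ be unsatisfiable and $|I|>(1-\eta)r$. The clauses in the blocks of $I$ cannot all be satisfied. By Step 2, each unit $x\in W_I$ has some $j$ with $\Delta_j>\zeta$. Using this $j$ in \eqref{equ:step}, we get
\[
\mu(I)\le\beta(1-2\zeta/3)\max_{j\in I}\mu(I\setminus\{j\}).
\]
This applies to at least $\eta r$ consecutive values of $|I|$, starting from $r$. For smaller sets we use $\mu(I)\le\beta^{|I|}$. Therefore $\mu([r])\le\beta^r(1-2\zeta/3)^{\eta r}\le\beta^re^{-\chi}$.
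\end{proof}

Put $k=|\Omega|^r$. Let $F$ be the $k\times b^r$ matrix whose rows are the orthogonal projections onto $W_{[r]}$ of the tensors $\xi_1\otimes\dots\otimes\xi_r$, with $\xi_j\in\Omega$. It is rational and computable in time $b^{O(r)}$, and $\|F\|_{2\to4}^4=k\mu([r])$. Since $\log k=\Theta(r\log b)$, we have $\log\log k=\Theta(\log m)$ and $\chi\ge\log k/(\log\log k)^{O(1)}$. This proves the following.

\begin{corollary}\label{cor:24}
Assume ETH. For some absolute constant $C$, the $2\to4$ norm of a matrix with at most $n$ rows and columns cannot be approximated in polynomial time within a factor $n^{1/(\log\log n)^C}$.
\end{corollary}

We now pass from fourth moments to sparse vectors. Put $g=2^{\lfloor\chi/5\rfloor}$ and $s=gk$.

\begin{lemma}\label{lem:B}
In time $b^{O(r)}$ one can construct a matrix $B$, whose dimensions depend only on $m$ and whose first column is zero, such that:
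\begin{enumerate}
\item[(i)] if $\varphi$ is satisfiable, then $\|By\|_2^2\ge g$ for some $k$-sparse unit vector $y$;
\item[(ii)] if not, then $\|By\|_2^2\le1/g$ for every $2s$-sparse unit vector $y$.
\end{enumerate}
The columns of $B$ have norm at most $b^{O(r)}$.
\end{lemma}

\begin{proof}
Let $h=\lceil1+\ln k\rceil$. Choose $\theta$ to be an integer power of $2$ with
\[
g^2\le\frac{\theta^4k^2\beta^r}{16h}<16g^2.
\]
Form $B^T$ from one zero row followed by $16^j$ copies of $\theta2^{-j}F$, for each $0\le j\le\lceil\log_{16}k\rceil$. Then $\|B^Tx\|_4^4\le\theta^4h\|Fx\|_4^4$. The columns of $B$ have norm at most $\theta b^{r/2}$.

In case (ii), H\"older's inequality gives
\[
\|By\|_2^4\le\|B^T\|_{2\to4}^4\|y\|_{4/3}^4
\le\theta^4hk\beta^re^{-\chi}\cdot2gk\le512h^2g^3e^{-\chi}.
\]
This is at most $g^{-2}$, because $g^5\le2^\chi$ and $512h^2\le(e/2)^\chi$ for large $m$.

In case (i), take a unit $x$ with $\|Fx\|_4^4=k\beta^r$. Let $f_1\ge\dots\ge f_k$ be the absolute values of the entries of $Fx$. Since $\sum_{t\le k}1/t\le h$, some $t$ has $tf_t^4\ge k\beta^r/h$. Let $j\ge0$ be least with $16^jt\ge k$, so that $16^jt\le16k$. The copies at scale $j$ contain $k$ entries of $B^Tx$ whose fourth powers are at least $\theta^4\beta^r/(16h)$. Let $y$ be the normalized restriction of $B^Tx$ to these entries. Then
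\[
\|By\|_2^4\ge\langle B^Tx,y\rangle^4\ge\frac{\theta^4k^2\beta^r}{16h}\ge g^2.\qedhere
\]
\end{proof}

\subsection{RIP-NSP is hard to recognize and to realize}

The matrix $\left[\begin{smallmatrix}I\\B\end{smallmatrix}\right]$ already shows that RIP is hard to approximate, but a row operation simply deletes $B$. We prevent this by placing many rotated copies side by side, so that any row operation acts on them, on average, like a scalar. For Theorem \ref{thm:find} we stack two such matrices. A good preconditioner must then favor one that comes from an unsatisfiable formula.

\begin{proof}[Proof of Theorems \ref{thm:decide} and \ref{thm:find}]
\textbf{Step 1: Construction.}
Let $\varphi_0,\varphi_1$ be formulas with at most $m$ clauses, and let $B_0,B_1$ be their matrices from Lemma \ref{lem:B}, with $n$ columns each. Let $T_i$ be $\left[\begin{smallmatrix}I\\B_i\end{smallmatrix}\right]$, padded with zero rows so that the number $p$ of rows is the next power of $2$. Let $q$ be the least power of $2$ with
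\[
q\ge2p^2,\qquad q\ge2sg\max_{i,l}\|T_ie_l\|_2^2.
\]

Index the coordinates of $\R^p$ by binary vectors, and consider the $p^2$ signed permutation matrices $S:e_w\mapsto(-1)^{\langle v,w\rangle}e_{w+u}$. Averaging over $v$ and then over $u$ shows that
\begin{equation}\label{equ:twirl}
\E\,Szz^TS^T=\frac{\|z\|_2^2}{p}I\qquad(z\in\R^p).
\end{equation}
Assign to each $a\in\F_q$ one such matrix $S_a$ and a sign $\tau_a$, using each of the $2p^2$ pairs equally often. With $H_a$ from \eqref{equ:mub}, concatenate horizontally to form
\[
\Phi_0=\bigl[\,H_a\otimes S_aT_0\,\bigr]_{a\in\F_q},\qquad
\Phi_1=\bigl[\,\tau_aH_a\otimes S_aT_1\,\bigr]_{a\in\F_q},
\qquad\text{and let}\quad
\Phi=\begin{bmatrix}\Phi_0\\ \Phi_1\end{bmatrix}.
\]
The matrix $\Phi$ has $N=q^3n$ columns and $2q^2p\le N/2$ rows. The construction takes time $2^{o(m)}$, and $\log N=\Theta(r\log b)$. Since $\log g=\Omega(r/b^2)$, a large enough $C$ ensures $G(N)\le g/6$. In particular $s\ge G$ and $k\le\lfloor s/G\rfloor$.

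\medskip\noindent\textbf{Step 2: The certificate and the RIP constant.}
Separating the terms $a=a'$ from the terms $a\ne a'$ in the Gram matrix, we find
\[
\Phi_i^T\Phi_i=I+I\otimes B_i^TB_i+Z_i,
\]
where the entries of $Z_i$ are at most $\max_l\|T_ie_l\|_2^2/q\le1/(2sg)$ in absolute value. Hence $Z_0$ is an $(s,G)$-certificate for both $\Phi_0$ and $\Phi$.

A $2s$-sparse unit vector $x$ has $|x^TZ_ix|\le\|x\|_1^2/(2sg)\le1/g$. Applying Lemma \ref{lem:B}(ii) to each group of $n$ coordinates of $x$, we get
\begin{equation}\label{equ:good}
\varphi_i\text{ unsatisfiable}\quad\Longrightarrow\quad\delta_{2s}(\Phi_i)\le2/g<1/G.
\end{equation}

\medskip\noindent\textbf{Step 3: The effect of row operations.}
Let $A=U_0\Phi_0+U_1\Phi_1$ be nonzero, and put $w_i=\|U_i\|_F^2/(q^2p)$. The columns of $\Phi$ form $q^3$ groups of size $n$, indexed by $a$ and a column of $H_a$. Given $y\in\R^n$, let $x(y)$ be $y$ placed in a uniformly random group. Average over the columns of $H_a$, then over $\tau_a$, and then use \eqref{equ:twirl}. This gives
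\[
\E\,\Phi x(y)x(y)^T\Phi^T=\frac1{q^2p}
\begin{bmatrix}\|T_0y\|_2^2I&0\\0&\|T_1y\|_2^2I\end{bmatrix},
\]
and therefore
\begin{equation}\label{equ:average}
\E\|Ax(y)\|_2^2=w_0\|T_0y\|_2^2+w_1\|T_1y\|_2^2.
\end{equation}
For $y=e_1$ the right side is $w_0+w_1$. If $\varphi_i$ is satisfiable, it is at least $w_ig$ for the $k$-sparse vector of Lemma \ref{lem:B}(i). Thus
\begin{equation}\label{equ:bad}
\varphi_i\text{ satisfiable and }w_i\ge w_{1-i}\quad\Longrightarrow\quad
\kappa_{\lfloor s/G\rfloor}(A)\ge\kappa_k(A)\ge g/2\ge G.
\end{equation}

Every $A\sim\Phi_0$ has the above form with $U_1=0$. By \eqref{equ:good} and \eqref{equ:bad}, an algorithm as in Theorem \ref{thm:decide}, run on $\Phi_0$, would decide the satisfiability of $\varphi_0$ in time $2^{o(m)}$. This proves Theorem \ref{thm:decide}.

\medskip\noindent\textbf{Step 4: A preconditioner selects an unsatisfiable formula.}
Suppose an algorithm as in Theorem \ref{thm:find} exists. Run it on $\Phi$, write its output as $U_0\Phi_0+U_1\Phi_1$ by Gaussian elimination, and select an index $i$ with $w_i\ge w_{1-i}$. If the algorithm exceeds its time bound or gives an invalid output, select $i=0$.

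If at least one of $\varphi_0,\varphi_1$ is unsatisfiable, then the promise holds by \eqref{equ:good} and \eqref{equ:subrows}. In that case the selected formula is unsatisfiable by \eqref{equ:bad}.

We finish with Selman's argument \cite{Se79}. Given a formula, set its first variable to each of its two values. Discard the selected formula and continue with the other one. This preserves satisfiability: if both are satisfiable the choice is harmless, and if exactly one is, we keep it. After at most $3m$ rounds we hold a full assignment, which satisfies the original formula if any assignment does. The total time is $2^{o(m)}$, contradicting ETH.
\end{proof}

\begin{remark}\label{rem:rows}
Fix $\delta\in(0,1)$ and assume ETH for randomized algorithms. Then Theorem \ref{thm:find} holds with $M=O_\delta(s\log N)$, with the promise $\delta_{2s}\le\delta$, and with no certificate. To see this, take a square number $M_0$ of size a large constant times $\delta^{-2}s\log(sn/\delta)$. Let $J$ be a large constant multiple of $M_0$, and use
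\[
\Phi_i=M_0^{-1/2}[R_{i1}T_i,\dots,R_{iJ}T_i],
\]
where the $R_{ij}$ are independent $M_0\times p$ random sign matrices.

If $\varphi_i$ is unsatisfiable, then $\delta_{2s}(I\otimes T_i)\le1/g$. The net argument of \cite{BDDW}, applied to the images of the $\binom N{2s}$ coordinate subspaces, then gives $\delta_{2s}(\Phi_i)<\delta$.

For a fixed $y\ne0$, the $J$ vectors $(R_{ij}T_iy/\|T_iy\|_2)_{i=0,1}$ are independent, isotropic and subgaussian in $\R^{2M_0}$. Their sample covariance lies between $\frac12I$ and $\frac32I$ \cite[Theorem 4.6.1]{V18}. So \eqref{equ:average} holds up to these factors, for all $A$ at once, for the at most three vectors $y$ that Step 3 uses. This gives \eqref{equ:bad} with $g/6$ in place of $g/2$. These events fail with probability $e^{-\Omega(s)}$, so Step 4 goes through.
\end{remark}

\subsection{Orthonormalization has the optimal exponent}

Here we use the lower restricted isometry bound. Call a matrix $B$ with $\|B\|_{op}\le1$ \emph{deficient} if it has a nonzero $2s$-sparse null vector. Call it \emph{$\alpha$-sound} if $\|By\|_2^2\ge\alpha\|y\|_2^2$ for all $2s$-sparse $y$. The parameters $n$ and $s$ are chosen afresh in this subsection.

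Reductions from cliques to sparse null vectors are classical (see \cite{TP14}), as is the use of tensor codes for minimum distance \cite{AK14}. We need a version with an inverse polynomial $\alpha$.

\begin{lemma}\label{lem:spark}
In time $2^{o(m)}$ one can map a formula with at most $m$ clauses to a matrix $B$ with $n=2^{o(m)}$ columns, which is deficient if the formula is satisfiable and $\alpha$-sound otherwise. Here $n$, $s\le n$ and $\alpha=n^{-O(1)}$ depend only on $m$.
\end{lemma}

\begin{proof}
Apply Theorem \ref{thm:pcp}. By taking disjoint copies and adding trivial clauses on new variables, we may assume that the number of variables is $\lceil3m\log^{C_0}m\rceil$. This changes the gap by a constant factor. Theorem \ref{thm:dks} now gives a graph on $\nu=2^{o(m)}$ vertices and an integer $d\ge2^{\sqrt m}$. In the unsatisfiable case, every set of $d$ vertices has density at most $2^{-\sqrt m}$. By averaging, so does every larger set.

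Take $\Gamma$ from Theorem \ref{thm:exp}, with $L=2^{O(\log^3m)}$ and $t=\lfloor d/(3L)\rfloor$. It has at most $d/3$ rows. Let $E$ be the set of ordered pairs of adjacent vertices. Put $n=\nu^2$ and $s=\lfloor d^2/2\rfloor$, and define a linear map on $\nu\times\nu$ matrices by
\[
B(X)=(\Gamma X,\ X\Gamma^T,\ X_{E^c}).
\]
In the entrywise $\ell_1$ norm, $\|B(X)\|_1\le d\|X\|_1$.

If there is a $d$-clique, two disjoint halves of it support nonzero vectors $w,w'\in\ker\Gamma$. Then $ww'^T$ is a $2s$-sparse null vector of $B$.

Now let the formula be unsatisfiable, and let $X$ have at most $d^2$ nonzero entries. Call a row or column \emph{light} if it has at most $t$ nonzero entries. Remove from $X$, in turn, the entries outside $E$, the light rows, the light columns, the light rows, and the light columns.

After three removals, the remainder lies in at most $d^2/t$ rows and $d^2/t$ columns. By the density bound it has at most $(2d^2/t)^22^{-\sqrt m}\le t^2$ nonzero entries. After the fourth removal at most $t$ rows remain, so the fifth leaves nothing.

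If $Y$ is the remainder before a removal and $Y'$ is the part removed, then $\|Y'\|_1\le\|B(Y)\|_1$. Hence $\|B(Y-Y')\|_1\le(1+d)\|B(Y)\|_1$. Summing over the five removals gives
\[
\|X\|_2\le\|X\|_1\le5(1+d)^4\|B(X)\|_1\le n^{O(1)}\|B(X)\|_2 .
\]
Dividing $B$ by $d\nu$ makes $\|B\|_{op}\le1$ and completes the proof.
\end{proof}

We now combine many such matrices. Each deficient one needs extra rows to repair it, and all of these rows load the same auxiliary columns. One repair is cheap, but repairing every candidate is expensive.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\textbf{Step 1: Part (a).}
Split a set $T$ with $|T|\le2s$ into two sets of size at most $s$. For $v\in\ker\Phi$, NSP gives $\|v_T\|_1\le\frac{2\gamma}{1+\gamma}\|v\|_1\le\frac12\|v\|_1$, and so $\|v_T\|_1\le\|v_{T^c}\|_1$. Let $y$ be supported on $T$ and take $v=y-Py$. Then
\[
\|y\|_2\le\|y\|_1\le\|(Py)_T\|_1+\|v_{T^c}\|_1=\|Py\|_1\le\sqrt N\|Py\|_2.
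\]
Since also $\|Py\|_2\le\|y\|_2$, part (a) follows.

\medskip\noindent\textbf{Step 2: Construction, and NSP.}
Put $\omega=\lceil2s/\gamma\rceil$. Let $q\ge\omega$ be a power of $2$, to be chosen later, and let $J=q^2$. Given $J$ formulas, let $B_1,\dots,B_J$ be their matrices from Lemma \ref{lem:spark}. Put $K_a=H_a\otimes I_n$ for $a=0,1$. For $x=(x_1,\dots,x_J)$, $u$ and $u'$ in $(\R^n)^J$, define
\[
\Phi(x,u,u')=\Bigl((B_jx_j)_{j\le J},\quad x-\frac q\omega K_0u,\quad K_0u-K_1u'\Bigr).
\]
Here $N=3Jn$. Dependent rows may be deleted before $\Phi$ is passed to an algorithm.

The entries of $(q/\omega)K_0$ are at most $1/\omega$ in absolute value, and those of $K_0^TK_1$ are at most $1/q\le1/\omega$. So every null vector has $\|v\|_\infty\le\|v\|_1/\omega$. For $|T|\le s$ this gives $\|v_T\|_1\le(\gamma/2)\|v\|_1$, and $\Phi$ has $(s,\gamma)$-NSP.

\medskip\noindent\textbf{Step 3: One repair is cheap.}
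Suppose $B_j$ is $\alpha$-sound for all $j\ne j_0$. Let $A_0$ consist of the first and third groups of rows of $\Phi$, together with block $j_0$ of the second group. Let $v=(x,u,u')$ be $2s$-sparse, and let $a_1,a_2,a_3$ be the squared norms of the three parts of $A_0v$. Since $q\ge2s$, we have
\[
\tfrac12\|(u,u')\|_2^2\le a_3\le\tfrac32\|(u,u')\|_2^2 .
\]
Block $j_0$ of $(q/\omega)K_0u$ has norm at most $\|u\|_1/\omega\le\|u\|_2$. It follows that $\|A_0v\|_2^2\le4\|v\|_2^2$, and that
\[
\|(u,u')\|_2^2\le2a_3,\qquad\|x_{j_0}\|_2^2\le2a_2+4a_3,\qquad
\sum_{j\ne j_0}\|x_j\|_2^2\le a_1/\alpha.
\]
Thus $\|v\|_2^2\le(6/\alpha)\|A_0v\|_2^2$. By \eqref{equ:subrows}, $\kappa_{2s}^*(\Phi)\le24/\alpha$.

\medskip\noindent\textbf{Step 4: A preconditioner points to a sound matrix.}
Let $A=[A_1,A_2,A_3]\sim\Phi$, split according to $(x,u,u')$, and let $\Lambda$ be its largest squared column norm. Define
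\[
Q=\frac\omega q\bigl(A_2K_0^T+A_3K_1^T\bigr)=[Q_1,\dots,Q_J],
\]
where each $Q_j$ has $n$ columns. Then $\|Q\|_F\le(\omega/q)\cdot2\sqrt{Jn\Lambda}=2\omega\sqrt{n\Lambda}$. Select an index $j$ that minimizes $\|Q_j\|_F$, so that $\|Q_j\|_F^2\le4\omega^2n\Lambda/J$.

Suppose $B_j$ has a $2s$-sparse unit null vector $y$, and let $x$ be $y$ placed in block $j$. Then $(x,\frac\omega qK_0^Tx,\frac\omega qK_1^Tx)\in\ker\Phi$, and so $A_1x=-Q_jy$. Comparing with the longest column of $A$, we obtain
\begin{equation}\label{equ:needle}
\kappa_{2s}(A)\ge\frac{J}{4\omega^2n}=\frac{N}{12\omega^2n^2}.
\end{equation}
Choose $q=n^{O(1/\varepsilon)}$ so large that $N^\varepsilon>\max(24/\alpha,12\omega^2n^2)$. We still have $N=2^{o(m)}$.

Suppose an algorithm as in (b) exists. If at most one of the $J$ formulas is satisfiable, the promise holds by Steps 2 and 3. By \eqref{equ:needle}, the formula selected from the output is then unsatisfiable. As before, we select arbitrarily if the algorithm fails to return a valid output in time.

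\medskip\noindent\textbf{Step 5: Deciding satisfiability.}
We prune the tree of partial assignments, as in the study of membership comparable sets \cite{Og95}. Keep a list of restrictions of the given formula, starting with the formula itself. For each variable in turn, replace every member by its two restrictions. While the list has at least $J$ members, take any $J$ of them and discard the selected one.

The last satisfiable member is never lost. Indeed, if at most one of the $J$ formulas is satisfiable, we discard an unsatisfiable one, and otherwise a satisfiable one remains. At the end we check fewer than $J$ full assignments. There are $O(mJ)$ calls, so the total time is $2^{o(m)}$. This contradicts ETH and proves (b).
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AK14} P. Austrin and S. Khot, A simple deterministic reduction for the gap minimum distance of code problem, \emph{IEEE Trans. Inform. Theory} 60 (2014).
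\bibitem{BDMS13} A. S. Bandeira, E. Dobriban, D. G. Mixon and W. F. Sawin, Certifying the restricted isometry property is hard, arXiv:1204.1580.
\bibitem{BBHKSZ} B. Barak, F. Brand\~ao, A. Harrow, J. Kelner, D. Steurer and Y. Zhou, Hypercontractivity, sum-of-squares proofs, and their applications, \emph{STOC} 2012.
\bibitem{BDDW} R. Baraniuk, M. Davenport, R. DeVore and M. Wakin, A simple proof of the restricted isometry property for random matrices, \emph{Constr. Approx.} 28 (2008).
\bibitem{Be75} W. Beckner, Inequalities in Fourier analysis, \emph{Ann. of Math.} 102 (1975).
\bibitem{BGIKS} R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss, Combining geometry and combinatorics: a unified approach to sparse signal recovery, \emph{Allerton} 2008.
\bibitem{B26} V. Bhattiprolu, Inapproximability of $L_1\to L_2$ subspace distortion, arXiv:2611.22531.
\bibitem{CCW} J. Cahill, X. Chen and R. Wang, The gap between the null space property and the restricted isometry property, arXiv:1506.03040.
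\bibitem{CZ14} T. T. Cai and A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, \emph{IEEE Trans. Inform. Theory} 60 (2014).
\bibitem{CRVW} M. Capalbo, O. Reingold, S. Vadhan and A. Wigderson, Randomness conductors and constant-degree lossless expanders, \emph{STOC} 2002.
\bibitem{Di07} I. Dinur, The PCP theorem by gap amplification, \emph{J. ACM} 54 (2007).
\bibitem{FR13} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.
\bibitem{HM13} A. Harrow and A. Montanaro, Testing product states, quantum Merlin--Arthur games and tensor optimization, \emph{J. ACM} 60 (2013).
\bibitem{IPZ01} R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, \emph{J. Comput. System Sci.} 63 (2001).
\bibitem{KZ14} P. Koiran and A. Zouzias, Hidden cliques and the certification of the restricted isometry property, arXiv:1211.0665.
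\bibitem{Ma17} P. Manurangsi, Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph, \emph{STOC} 2017.
\bibitem{NW14} A. Natarajan and Y. Wu, Computational complexity of certifying restricted isometry property, arXiv:1406.5791.
\bibitem{Og95} M. Ogihara, Polynomial-time membership comparable sets, \emph{SIAM J. Comput.} 24 (1995).
\bibitem{STJS} P. Sasmal, P. Theeda, P. Jampana and C. S. Sastry, Nullspace property for optimality of minimum frame angle under invertible linear operators, arXiv:1604.06615.
\bibitem{Se79} A. Selman, P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP, \emph{Math. Systems Theory} 13 (1979).
\bibitem{TP14} A. M. Tillmann and M. E. Pfetsch, The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing, arXiv:1205.2081.
\bibitem{V18} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
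\bibitem{WBP16} T. Wang, Q. Berthet and Y. Plan, Average-case hardness of RIP certification, arXiv:1605.09646.
\bibitem{W18} J. Weed, Approximately certifying the restricted isometry property is hard, arXiv:1704.00468.
\end{thebibliography}
\end{document}
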